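# Global games with discrete observations: A square-root law for equilibrium selection and the efficiency of Poisson sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global games with Poisson observations can have many equilibria, whereas their Gaussian counterparts with a uniform prior have one. We ask whether another discrete sensor would do better. We consider $N$ agents with linear payoffs, a uniform prior and conditionally independent signals, and require one sensor to serve a whole interval of positive stand-alone benefits. The resource is the resolution $\delta$, an effective quantization step defined by the entropy of the signal. We show that, for identical sensors, the least error with which the equilibria reproduce the global game selection is asymptotic to $c\sqrt{(N-1)\delta}$ as $\delta\to0$, where $c^2=(3+2\sqrt3)/12$. The lower bound needs no monotonicity of sensors or policies, and a quantizer with trapezoidal noise attains it. Poisson sensing achieves the optimal order. In the limit of a high rate and then a large population, its error exceeds the optimum by about $10\%$. If every agent may have its own sensor, the least error drops to $\delta/4$.

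## I. Introduction

In a global game, small private noise in the observation of a state selects one equilibrium of a coordination problem [1]–[3]. With symmetric agents and binary actions, the selected action is the Laplacian one, that is, the best response to a uniform belief about how many others act [2]. The classical argument uses continuous signals, so two agents almost never make the same observation.

Vasconcelos [4] replaced these signals by Poisson counts in order to model bacterial quorum sensing. That paper gave conditions for the existence of threshold equilibria, found several equilibria numerically, and read this as a possible fragility of Poisson signaling. Vasconcelos and Touri [5] extended the existence theory to Gamma priors and power-law costs. Neither paper compares the Poisson sensor with any other. A cell or a robot with a limited readout must use some discrete sensor, so it is natural to ask how much of the fragility a better one could remove.

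Other work lets the information structure vary in different ways. Yang [6] and Morris and Yang [7] let each agent acquire information at a cost, and relate uniqueness to the form of that cost. Morris, Oyama and Takahashi [8] characterize what a designer who knows the payoffs can implement in the smallest equilibrium. Li, Song and Zhao [9] solve such a problem for regime change, and obtain their solution as a limit of problems with finitely many signals. In our problem the sensor is fixed before the payoff is known, and its entropy is limited. To our knowledge, the best possible rate of equilibrium selection under such a limit has not been determined before.

We determine the rate and its constant for the payoffs and prior of [4], with a positive stand-alone benefit added. The main tool is an inequality valid for every discrete sensor: the total size of the region of multiple equilibria is at least the total weight of ties between signals (Theorem 1). Ties become rare only when each state is spread over many signal values, which costs accuracy. The best compromise gives an error of order $\sqrt\delta$ when agents share a sensor, against order $\delta$ when they do not (Theorem 2). We also obtain the sharp trade-off between multiplicity and estimation error among sensors whose selection error vanishes fast enough (Theorem 3). At high rates and in large populations, Poisson sensing is close to both limits (Theorem 4).

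Several ingredients are borrowed. Extremal equilibria come from the theory of supermodular games [10]. Summing incentives along the order in which types switch actions is the device behind the contagion bound of Morris [11] and sequential obedience in [8]. We apply it to two contagions at once and keep the diagonal terms. The role of beliefs about one's rank is explained in [12]. Adding noise before quantizing is classical dithering [13], and our variational problem resembles the one for optimal smoothing kernels [14]. Overlapping partitions drive the contagion in [15], and the value of treating identical agents differently is known from [16].

## II. System Model

There are $N\ge2$ agents, and we write $n=N-1$. Agent $i$ either activates ($a_i=1$) or does not ($a_i=0$), and receives

$$\mathcal U_i(a_i,a_{-i},\theta)=a_i\Big(h+\sum_{j\ne i}a_j-\theta\Big).\tag{1}$$

The fundamental $\Theta$ has the improper uniform prior on $\mathbb R_+$. The stand-alone benefit $h$ is common knowledge.

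The game in [4] has $h=0$. There, never activating is always an equilibrium, and it is excluded by considering threshold policies that activate at count zero. We take $h>0$, so that activation is dominant in low states and we can consider all equilibria.

The Laplacian action is $\mathbf 1(\theta<z)$, where $z=h+n/2$. We index games by $z$. The sensors must serve every $h\in(h_0,h_1)$, where $0<h_0<h_1$. Equivalently, $z$ ranges over

$$R=(z_0,z_1)=(h_0+n/2,\;h_1+n/2),\qquad L=h_1-h_0 .$$

A *sensor* is a countable family of measurable functions $q_k:\mathbb R_+\to[0,1]$ that sum to one and satisfy $\int(1+\theta)q_k(\theta)\,d\theta<\infty$. It emits signal $k$ in state $\theta$ with probability $q_k(\theta)$. Signals with $\int q_k=0$ are discarded. The Poisson sensor is $q_k(\theta)=e^{-\lambda\theta}(\lambda\theta)^k/k!$.

The agents form $r$ groups of size $s$, so $N=rs$. A *design* assigns one sensor to each group, and the signals $Y_1,\dots,Y_N$ are independent given $\Theta$. Identical sensors correspond to $s=N$. A policy maps each signal to a probability of activating. In a Bayesian Nash equilibrium (BNE), every agent best responds after every signal. Equilibria may be mixed, asymmetric or non-monotone.

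**Definition 1 (Selection error and multiplicity).** Let $F_i(z,\theta)$ be the set of signals after which, in some BNE of game $z$, agent $i$ takes an action other than $\mathbf 1(\theta<z)$ with positive probability. The *selection error* is

$$\mathcal E=\frac1{NL}\sum_{i=1}^N\int_R\int_0^\infty\mathbf P\big(Y_i\in F_i(z,\theta)\mid\Theta=\theta\big)\,d\theta\,dz .$$

The *multiplicity* $\mathcal W$ is defined by the same formula, with $F_i(z,\theta)$ replaced by the set of signals after which each of the two actions is taken in some BNE.

Thus $\mathcal E$ is the average length of the set of states in which the global game prediction can fail.

**Definition 2 (Resolution and estimation error).** Draw $\Theta$ uniformly from $R$. Let $H$ be the Shannon entropy of $Y_i$ in nats, averaged over the agents. The *resolution* is $\delta=Le^{-H}$. The *estimation error* $\mathcal D$ is $\inf_{\hat\theta}\mathbf E|\Theta-\hat\theta(Y_i)|$, averaged over the agents.

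A quantizer that cuts $R$ into equal cells has $\delta$ equal to the cell width. What a sensor does outside $R$ costs nothing, which only strengthens our lower bounds. We consider designs with $H<\infty$. Unless stated otherwise, $N,s,h_0,h_1$ are fixed in all limits.

## III. Ties and multiplicity of equilibria

A *type* $t$ is a pair consisting of a group and one of its signals. Let $T$ be the set of types and $q_t$ the likelihood of $t$. Define

$$m_t=\int_0^\infty q_t,\qquad \varphi_t=\frac1{m_t}\int_0^\infty\theta\,q_t,\qquad M_{tu}=s_{tu}\int_0^\infty q_tq_u,$$

where $s_{tu}=s-1$ if $t$ and $u$ belong to the same group, and $s_{tu}=s$ otherwise. The array $M$ is symmetric and $\sum_uM_{tu}=nm_t$.

Suppose the other agents activate exactly when their types lie in $S\subseteq T$. The gain of type $t$ from activating is then

$$G_t(z,S)=z-\frac n2+\pi_t(S)-\varphi_t,\qquad \pi_t(S)=\frac1{m_t}\sum_{u\in S}M_{tu}.$$

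For any real $z$, start from $\underline S_z^0=\emptyset$ and $\overline S_z^0=T$, and put

$$\underline S_z^{\nu+1}=\{t:G_t(z,\underline S_z^\nu)>0\},\qquad \overline S_z^{\nu+1}=\{t:G_t(z,\overline S_z^\nu)\ge0\}.$$

The first sequence increases to a set $\underline S_z$, and the second decreases to a set $\overline S_z$. The next proposition is standard [10].

**Proposition 1.** The sets $\underline S_z\subseteq\overline S_z$ increase with $z$, and the following hold.

1. $\underline S_z=\{t:G_t(z,\underline S_z)>0\}$ and $\overline S_z=\{t:G_t(z,\overline S_z)\ge0\}$. In particular, activating exactly on either set is a BNE.
2. In every BNE, types in $\underline S_z$ activate and types outside $\overline S_z$ do not.
3. If $G_t(z,S)\ge0$ for all $t\in S$, then $S\subseteq\overline S_z$. If $G_t(z,S)\le0$ for all $t\notin S$, then $\underline S_z\subseteq S$.

*Proof.* The gain increases with $z$ and $S$. Since $\pi_t$ is a finite measure, it is continuous along monotone sequences of sets, which gives part 1. The other claims follow by induction on $\nu$. ∎

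Define

$$x_t^-=\inf\{z:t\in\overline S_z\},\qquad x_t^+=\inf\{z:t\in\underline S_z\}.$$

Then $\varphi_t-n/2\le x_t^-\le x_t^+\le\varphi_t+n/2$. Put $I_t=[x_t^-,x_t^+]$ and $w_t=|I_t|$. Up to endpoints, $I_t$ is the set of games in which the action of type $t$ is undetermined.

Let $J_t(\theta)$ be the smallest interval containing $I_t$ and $\theta$. By Proposition 1, and again up to endpoints, type $t$ can err in state $\theta$ exactly when $\theta<z<x_t^+$ or $x_t^-<z<\theta$. Hence

$$rL\,\mathcal E=\sum_t\int_0^\infty q_t(\theta)\,|R\cap J_t(\theta)|\,d\theta,\qquad rL\,\mathcal W=\sum_tm_t\,|R\cap I_t| .\tag{2}$$

In particular $\mathcal W\le\mathcal E$. Estimating $\theta$ by the point of $[z_0,z_1]$ nearest to $x_t^-$ shows that $\mathcal D\le\mathcal E$ as well.

**Remark 1.** All errors with $\theta<z$ occur in the equilibrium $\underline S_z$, and all errors with $\theta>z$ occur in $\overline S_z$. So the error of the worst single equilibrium, averaged over $z$, lies between $\mathcal E/2$ and $\mathcal E$.

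The types that switch entirely within $R$ form the set

$$A=\underline S_{z_1}\setminus\overline S_{z_0}.$$

If $t\in A$, then $I_t\subseteq[z_0,z_1]$. If $t\notin A$, then $x_t^+\ge z_1$ or $x_t^-\le z_0$.

**Theorem 1 (Ties force multiplicity).** For every design,

$$\sum_{t\in A}m_tw_t\;\ge\;(s-1)\sum_{t\in A}\int_0^\infty q_t^2 .\tag{3}$$

*Proof.* We first check that $A$ has finite mass. Every $t\in A$ has $\varphi_t\le C=z_1+n/2$. For finite $A'\subseteq A$, the function $g=r^{-1}\sum_{t\in A'}q_t$ takes values in $[0,1]$. With $a=\int g$ we get $a^2/2\le\int\theta g\le Ca$. Thus $\sum_{t\in A}m_t\le2rC$.

Choose $\epsilon>0$ with $L/\epsilon$ an integer, and consider the grid $z_0+\epsilon\mathbb Z$.

*The order of activation.* For each $t\in T$, let $\alpha_t$ be the least grid point with $t\in\underline S_{\alpha_t}$. Let $\nu_t$ be the least $\nu$ with $t\in\underline S^\nu_{\alpha_t}$. Write $u\prec t$ if $(\alpha_u,\nu_u)$ is lexicographically smaller than $(\alpha_t,\nu_t)$. Every $u\in\underline S_{\alpha_t}^{\nu_t-1}$ satisfies $u\prec t$, so

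$$\alpha_t-\frac n2+\pi_t(\{u:u\prec t\})>\varphi_t .\tag{4}$$

*The order of deactivation.* Let $\beta_t$ be the greatest grid point with $t\notin\overline S_{\beta_t}$. Let $\nu'_t$ be the least $\nu$ with $t\notin\overline S^\nu_{\beta_t}$. Write $u\prec't$ if $(-\beta_u,\nu'_u)$ is lexicographically smaller than $(-\beta_t,\nu_t')$. Every $u\notin\overline S_{\beta_t}^{\nu'_t-1}$ satisfies $u\prec't$, so

$$\beta_t+\frac n2-\pi_t(\{u:u\prec't\})<\varphi_t .\tag{5}$$

Since $\alpha_t-\beta_t\le w_t+2\epsilon$, subtracting (5) from (4) gives

$$m_t(w_t+2\epsilon)\ge\sum_{u\in T}M_{tu}\,e_{tu},\qquad e_{tu}=1-\mathbf 1(u\prec t)-\mathbf 1(u\prec't).\tag{6}$$

Let $t\in A$, so that $\alpha_t\le z_1$ and $\beta_t\ge z_0$. If $u\prec t$, then $u\in\underline S_{z_1}$. If $u\prec't$, then $u\notin\overline S_{z_0}$. Both can hold only if $u\in A$. Therefore $e_{tu}\ge0$ for $u\notin A$, and these terms can be dropped from (6).

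Now sum over $t\in A$. The double sum converges absolutely because $A$ has finite mass. Both relations are asymmetric, so $e_{tu}+e_{ut}\ge0$ and $e_{tt}=1$. By the symmetry of $M$,

$$\sum_{t\in A}m_t(w_t+2\epsilon)\ge\sum_{t\in A}M_{tt}.$$

Letting $\epsilon\to0$ gives (3). ∎

**Remark 2.** Of two distinct types, at most one can be pulled in by the other, and at most one can be pushed out by the other. Two agents of the same type can do neither. Inequality (3) says that no arrangement of the other signals makes up for this loss.

## IV. Optimal sensors

Throughout, let

$$c=\sqrt{\frac{3+2\sqrt3}{12}}\approx0.734,\qquad \mu=\frac{1+\sqrt3}4\in(0,1).$$

### A. Lower bounds

We need two inequalities for a single likelihood function.

**Lemma 1.** Let $q\ge0$ be measurable on $\mathbb R$ with $0<a=\int q<\infty$. For every $b>0$, every closed interval $I$ of length $w\ge0$, and every $x\in\mathbb R$,

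$$\int\big[(1-\mu)w+\operatorname{dist}(\theta,I)\big]q+\mu b\int q^2\;\ge\;c\sqrt b\,a^{3/2},\tag{7}$$

$$\int q^2\cdot\int|\theta-x|\,q\;\ge\;\tfrac29a^3 .\tag{8}$$

*Proof.* See the Appendix. ∎

**Proposition 2.** Consider any design with $\eta=2\sqrt{\mathcal E/L}<1$, and let $\delta_\eta=Le^{-H/(1-\eta)}$. Then

$$\mathcal E\ge c\,(1-\eta)\sqrt{(s-1)\delta_\eta},\tag{9}$$

$$\mathcal E\ge\tfrac14(1-\eta)\,\delta_\eta,\tag{10}$$

$$\mathcal W\mathcal D\ge\tfrac29(1-\eta)^2(s-1)\,\delta_\eta .\tag{11}$$

*Proof.* Put $p_t=(rL)^{-1}\int_Rq_t$. Then $\sum_tp_t=1$, $rp_t\le1$, and $H=\sum_tp_t\log\frac1{rp_t}$. Let $P=\sum_{t\in A}p_t$.

We first show that $P\ge1-\eta$. For $t\notin A$ and $\theta\in R$, we have $|R\cap J_t(\theta)|\ge\operatorname{dist}(\theta,R^c)$. The function $g=r^{-1}\sum_{t\notin A}q_t$ takes values in $[0,1]$ and has integral $(1-P)L$ over $R$. Among such functions, $\int_Rg\operatorname{dist}(\theta,R^c)$ is smallest when $g$ is the indicator of two equal intervals at the ends of $R$. So (2) gives $L\mathcal E\ge(1-P)^2L^2/4$, as required.

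For $\gamma>0$, Jensen's inequality now yields

$$\sum_{t\in A}p_t(rLp_t)^\gamma\ge PL^\gamma e^{-\gamma H/P}\ge(1-\eta)\,\delta_\eta^\gamma .\tag{12}$$

Let $t\in A$. Then $|R\cap J_t(\theta)|\ge w_t$ for all $\theta$, and for $\theta\in R$ it equals $w_t+\operatorname{dist}(\theta,I_t)$. Thus

$$rL\,\mathcal E\ge\sum_{t\in A}\Big[m_tw_t+\int_R\operatorname{dist}(\theta,I_t)\,q_t\Big].\tag{13}$$

Bounds (9) and (11) are trivial for $s=1$, so take $s\ge2$ for these two. Apply Theorem 1 to a fraction $\mu$ of the sum $\sum_A m_tw_t$ in (13), and use $m_t\ge\int_Rq_t$ in the rest. This gives

$$rL\,\mathcal E\ge\sum_{t\in A}\int_R\Big(\big[(1-\mu)w_t+\operatorname{dist}(\theta,I_t)\big]q_t+\mu(s-1)q_t^2\Big).$$

By (7), the right side is at least $c\sqrt{s-1}\sum_A(rLp_t)^{3/2}$. Then (12) with $\gamma=1/2$ proves (9).

For (10), note that $w_t+\operatorname{dist}(\theta,I_t)\ge|\theta-x_t^-|$. Since $q_t\le1$, we have $\int_R|\theta-x_t^-|q_t\ge(rLp_t)^2/4$. Insert this in (13) and use (12) with $\gamma=1$.

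For (11), equation (2) and Theorem 1 give $rL\,\mathcal W\ge(s-1)\sum_A\int_Rq_t^2$. Also, $rL\,\mathcal D\ge\sum_A\min_x\int_R|\theta-x|q_t$. By the Cauchy–Schwarz inequality and (8),

$$(rL)^2\,\mathcal W\mathcal D\ge\tfrac29(s-1)\Big(\sum_{t\in A}(rLp_t)^{3/2}\Big)^2 .$$

Applying (12) with $\gamma=1/2$ completes the proof. ∎

### B. Lattice sensors

**Definition 3 (Lattice design).** Fix a spacing $\Delta>0$ and a bounded symmetric random variable $Z$. An agent in group $g\in\{0,\dots,r-1\}$ draws a private copy of $Z$ and observes the point of $\Delta(\mathbb Z+g/r)$ nearest to $\theta+Z$.

Let $V=Z+U$, where $U$ is independent of $Z$ and uniform on $[-\Delta/2,\Delta/2]$. Let $f$ be the density of $V$, and let $\rho$ be the essential supremum of $|V|$. Define

$$w=(s-1)\Delta\int f^2,\qquad \kappa=1+\frac{2\rho+2w+\Delta}L .$$

**Proposition 3.** If $2\rho\le h_0$, the lattice design satisfies $\Delta/\kappa\le\delta\le\Delta$ and

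$$\mathcal E\le\kappa\big[w+\mathbf E(|V|-w/2)_+\big],\qquad\mathcal W\le\kappa w,\qquad\mathcal D\le\kappa\,\mathbf E|V| .$$

*Proof.* Identify types with points $x\in(\Delta/r)\mathbb Z$. Then $q_x(\theta)=\Delta f(x-\theta)$, and the set of types is bounded below.

For $x\ge\rho$, the support of $f(x-\cdot)$ lies in $\mathbb R_+$. Hence $m_x=\Delta$ and $\varphi_x=x$. Moreover, $M_{xy}$ is an even function of $y-x$, and $M_{xx}/m_x=w$. It follows that

$$\pi_x(\{y<x\})=\frac{n-w}2,\qquad\pi_x(\{y\le x\})=\frac{n+w}2 .$$

Fix $z\in R$. Types $x<\rho$ have $\varphi_x<2\rho<z-n/2$, so they belong to $\underline S_z$. The smallest type $x$ outside $\underline S_z$ therefore has $x\ge\rho$ and

$$0\ge G_x(z,\underline S_z)\ge z-w/2-x .$$

The set $\overline S_z$ is bounded above, because its members have $\varphi_x\le z+n/2$. If its largest member $x$ exceeded $z+w/2$, we would have

$$0\le G_x(z,\overline S_z)\le z+w/2-x<0 .$$

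So in every BNE, types below $z-w/2$ activate and types above $z+w/2$ do not.

Consequently, type $x$ can err in state $\theta$ only if $z$ lies in the smallest interval containing $\theta$ and $[x-w/2,x+w/2]$. That interval has length $w+(|\theta-x|-w/2)_+$. Its action is undetermined only if $|z-x|\le w/2$. Only types within distance $\rho+w$ of $R$ contribute, and there are at most $\kappa rL/\Delta$ of them. This proves the bounds on $\mathcal E$ and $\mathcal W$. The estimator $\hat\theta=x$ gives the bound on $\mathcal D$.

Finally, for $\Theta$ uniform on $R$, each sensor emits at most $\kappa L/\Delta$ signals, each with probability at most $\Delta/L$. Hence $\log(L/\Delta)\le H\le\log(\kappa L/\Delta)$. ∎

We will take $Z=v\xi$, where $\xi$ has a bounded, even, compactly supported density $f_0$. Suppose $v\to0$ and $\Delta/v\to0$. Then the density of $V/v$ converges to $f_0$ in $L^2$, so

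$$w\sim(s-1)\frac\Delta v\int f_0^2,\qquad\kappa\to1,\qquad\delta\sim\Delta .\tag{14}$$

### C. The square-root law

Let $\mathcal E^\star(\delta)$ be the infimum of $\mathcal E$ over all designs with groups of size $s$ and entropy at most $\log(L/\delta)$.

**Theorem 2.** As $\delta\to0$,

$$\mathcal E^\star(\delta)\sim\begin{cases}c\sqrt{(s-1)\delta},&s\ge2,\\[2pt] \delta/4,&s=1.\end{cases}$$

Lattice designs attain both values asymptotically. For $s=1$, they do so with $\mathcal W=0$.

*Proof.* For the lower bounds it suffices to consider designs with $\mathcal E=O(\sqrt\delta)$. These have $\eta=O(\delta^{1/4})$, so

$$\delta_\eta\ge L(\delta/L)^{1/(1-\eta)}=(1+o(1))\,\delta .$$

Now apply (9) for $s\ge2$ and (10) for $s=1$.

For the upper bound with $s\ge2$, let $\xi$ be the sum of two independent centered uniform variables of widths $\sqrt3$ and $1+\sqrt3$. Its density is the trapezoid

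$$f_0(y)=\frac{\big(\sqrt3-(|y|-\frac12)_+\big)_+}{\sqrt3\,(1+\sqrt3)},$$

for which

$$\int f_0^2=\frac1{2\sqrt3},\qquad\mathbf E\big(|\xi|-\tfrac12\big)_+=\frac{\sqrt3-1}2 .$$

Choose $v^2=(s-1)\Delta/(2\sqrt3)$. By (14), $w\sim v$, and Proposition 3 gives

$$\mathcal E\le(1+o(1))\,\frac{1+\sqrt3}2\,v=(1+o(1))\,c\sqrt{(s-1)\Delta}.$$

For $s=1$, take $Z=0$. Then $w=0$, so $\mathcal W=0$ and $\mathcal E\le\kappa\Delta/4$.

In both cases, $\Delta=(1+\epsilon)\delta$ meets the entropy constraint for small $\delta$, and $\epsilon>0$ is arbitrary. ∎

With shared sensors, it therefore takes two bits of signal entropy to halve the error. With individual sensors it takes one.

**Corollary 1 (Signal levels and molecules).** Suppose all agents use the same sensor.

1. Among sensors that emit at most $K$ signals on $R$, the least error is asymptotic to $c\sqrt{nL/K}$ as $K\to\infty$.
2. Every sensor whose signal is a nonnegative integer count, with mean at most $\bar m$ for $\Theta$ uniform on $R$, has $\mathcal E\ge(c-o(1))\sqrt{nL/(e\bar m)}$ as $\bar m\to\infty$.

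*Proof.* The entropy is at most $\log K$ in the first case. In the second it is at most that of a geometric variable with mean $\bar m$, hence at most $\log(e(1+\bar m))$. Theorem 2 gives both lower bounds. The lattice sensor in its proof emits at most $\kappa L/\Delta$ signals on $R$, so it attains the first. ∎

A designer may prefer to give up accuracy in exchange for less multiplicity. The next result gives the rate of exchange.

**Theorem 3.** Let $s\ge2$. Every sequence of designs with $\delta\to0$ and $\mathcal EH^2\to0$ satisfies

$$\liminf\frac{\mathcal W\mathcal D}{(s-1)\delta}\ge\frac29 .$$

For every $\gamma\in(0,1)$, there is such a sequence with $\mathcal D\sim\delta^\gamma/3$ and $\mathcal W\sim\frac23(s-1)\delta^{1-\gamma}$.

*Proof.* The hypotheses give $\eta\to0$ and $\eta H\to0$, so $\delta_\eta\sim\delta$. The lower bound follows from (11).

For the second claim, take $f_0(y)=(1-|y|)_+$ and $v=\Delta^\gamma$. Here $\int f_0^2=2/3$ and $\mathbf E|\xi|=1/3$. Proposition 3 and (14) give $\mathcal E=O(\delta^\gamma+\delta^{1-\gamma})$, together with the stated expressions as asymptotic upper bounds on $\mathcal D$ and $\mathcal W$. The lower bound on the product forces equality in both. ∎

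**Remark 3.** Recall that $\mathcal W\le\mathcal E$ and $\mathcal D\le\mathcal E$. So for $s\ge2$, every sequence of designs with $\mathcal E=O(\sqrt\delta)$ has both $\mathcal W$ and $\mathcal D$ of exact order $\sqrt\delta$. A good shared sensor must be noisy on a scale far larger than its quantization step. Poisson counts have noise on exactly this scale.

## V. Poisson observations

Let all agents use the Poisson sensor with rate $\lambda$, so that $s=N$ and types are counts $k\in\mathbb Z_+$. From [4, Sec. IV],

$$m_k=\frac1\lambda,\qquad\varphi_k=\frac{k+1}\lambda,\qquad\mathbf P(Y_j=\ell\mid Y_i=k)=\binom{k+\ell}k2^{-(k+\ell+1)} .$$

The last expression is the law of the number of tails before the $(k+1)$-th head in fair coin tossing. Hence $\mathbf P(Y_j\le\tau\mid Y_i=k)$ is nonincreasing in $k$, and it equals $1/2$ at $\tau=k$. The probability of a tie is

$$\chi_k=\binom{2k}k2^{-(2k+1)}=\frac{1+O(1/k)}{2\sqrt{\pi k}} .$$

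Write $\langle\cdot\rangle$ for the average over $z\in R$, and $\Phi$ for the standard normal distribution function. Define

$$\omega(z)=\frac n{2\sqrt\pi\,z},\qquad\Psi(\omega)=\Phi'(0)+\Phi'(\omega)+\omega\,\Phi(\omega).$$

**Proposition 4.** As $\lambda\to\infty$, the Poisson sensor has $\delta\sim1/\lambda$ and

$$\mathcal E\sim\frac{\langle\sqrt z\,\Psi(\omega(z))\rangle}{\sqrt\lambda},\qquad\mathcal W\sim\frac{n\,\langle z^{-1/2}\rangle}{2\sqrt{\pi\lambda}},\qquad\mathcal D\le(1+o(1))\sqrt{\frac2{\pi\lambda}}\,\langle z^{1/2}\rangle .$$

*Proof.* Fix $z\in R$. All estimates below are uniform in $z$.

*Largest equilibrium.* Let $\tau^+=\lfloor\lambda z\rfloor$. For $k<\tau^+$ we have $G_k(z,\{\ell<\tau^+\})\ge z-\varphi_k\ge0$. Conversely, $\overline S_z$ is finite, and its largest member $k$ satisfies $0\le G_k(z,\overline S_z)\le z-\varphi_k$. By Proposition 1, $\overline S_z=\{k<\tau^+\}$.

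*Smallest equilibrium.* Put $\psi_k=\varphi_k+n\chi_k$, so that $G_k(z,\{\ell<k\})=z-\psi_k$. Let $\tau^-$ be the least $k$ with $\psi_k\ge z$. The least count outside $\underline S_z$ has $\psi_k\ge z$, so it is at least $\tau^-$. For $k\ge\tau^-$, monotonicity of the beliefs gives $G_k(z,\{\ell<\tau^-\})\le z-\psi_{\tau^-}\le0$. By Proposition 1, $\underline S_z=\{k<\tau^-\}$.

The sequence $\psi_k$ is convex, because $\chi_k-\chi_{k+1}=\chi_k/(2k+2)$ decreases. For large $\lambda$, both $\psi_0=1/\lambda+n/2$ and $\psi_{\lfloor\lambda z/2\rfloor}=z/2+O(\lambda^{-1/2})$ are below $z$. Hence $\tau^->\lambda z/2$. The inequalities $\psi_{\tau^--1}<z\le\psi_{\tau^-}$ then give $\lambda z-\tau^-=O(\sqrt\lambda)$. Substituting this back into them yields

$$\tau^-=\lambda z-\omega(z)\sqrt{\lambda z}+O(1).\tag{15}$$

Since $\mathcal W=\langle\tau^+-\tau^-\rangle/\lambda$, the formula for $\mathcal W$ follows.

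*Errors.* Let $X_\tau$ be a sum of $\tau$ independent unit exponential variables. Then $\mathbf P(Y_i<\tau\mid\Theta=\theta)=\mathbf P(X_\tau>\lambda\theta)$. Integrating over $\theta>z$ for the largest equilibrium and over $\theta<z$ for the smallest gives

$$\mathcal E=\frac1\lambda\Big\langle\mathbf E(X_{\tau^+}-\lambda z)_++\mathbf E(\lambda z-X_{\tau^-})_+\Big\rangle .$$

After division by $\sqrt{\lambda z}$, the variables $X_{\tau^+}-\lambda z$ and $\lambda z-X_{\tau^-}$ have uniformly bounded second moments. By (15) and the central limit theorem, they converge in law to normal variables with unit variance and means $0$ and $\omega(z)$. The expected positive parts of these limits sum to $\Psi(\omega(z))$. Dominated convergence gives the formula for $\mathcal E$. The same argument applied to the estimator $Y_i/\lambda$ gives the bound on $\mathcal D$.

*Entropy.* Let $\Theta$ be uniform on $R$. Each count has probability at most $1/(\lambda L)$, so $H\ge\log(\lambda L)$. The event $B=\{|Y_i-\lambda\Theta|>\lambda^{2/3}\}$ has probability $\epsilon\le z_1\lambda^{-1/3}$ by Chebyshev's inequality. Off $B$, the count takes at most $\lambda L+2\lambda^{2/3}+1$ values. Given $B$, its mean is at most $\lambda z_1/\epsilon$. Therefore

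$$H\le H(\mathbf 1_B)+\log(\lambda L+2\lambda^{2/3}+1)+\epsilon\log\big(e(1+\lambda z_1/\epsilon)\big)=\log(\lambda L)+o(1).\qquad∎$$

**Theorem 4 (Efficiency of Poisson sensing).** For fixed $N,h_0,h_1$, the Poisson sensor achieves the optimal order $\sqrt\delta$ among identical sensors as $\lambda\to\infty$. With $h_0,h_1$ fixed,

$$\lim_{N\to\infty}\lim_{\lambda\to\infty}\frac{\mathcal E}{\mathcal E^\star(\delta)}=\frac{\Psi(\pi^{-1/2})}{\sqrt2\,c}\approx1.100,$$

$$\limsup_{N\to\infty}\,\limsup_{\lambda\to\infty}\frac{\mathcal W\mathcal D}{\frac29n\delta}\le\frac9{2\sqrt2\,\pi}\approx1.013 .$$

*Proof.* By Theorem 2 and Proposition 4, the first inner limit equals $\langle\sqrt{z/n}\,\Psi(\omega(z))\rangle/c$, which is finite. The second is at most $\frac9{2\sqrt2\pi}\langle z^{1/2}\rangle\langle z^{-1/2}\rangle$. As $N\to\infty$, we have $z/n\to1/2$ and $\omega(z)\to\pi^{-1/2}$ uniformly on $R$. ∎

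**Remark 4.** Consider identical sensors that satisfy the hypotheses of Theorem 3 and have the same entropy and estimation error as the Poisson sensor. In the limits of Theorem 4, they can reduce its multiplicity by at most $1.3\%$.

### A. Numerical example

Let $N=100$, $h\in(1,2)$ and $\delta=10^{-4}$. Table I lists the leading terms from Theorem 2 and Proposition 4. The first row is a common quantizer without noise. Its signal is common knowledge, so both actions are equilibrium actions whenever $|\varphi_t-z|\le n/2$, and its error tends to $n$.

**Table I.** Leading term of the selection error.

| Design | $s$ | $\mathcal E$ |
|---|---|---|
| Common noiseless quantizer | 100 | $99$ |
| Poisson | 100 | $8.07\times10^{-2}$ |
| Lattice with trapezoidal noise | 100 | $7.30\times10^{-2}$ |
| Ten staggered lattices with trapezoidal noise | 10 | $2.20\times10^{-2}$ |
| Staggered noiseless quantizers | 1 | $2.5\times10^{-5}$ |

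The optimal common sensor adds noise of variance $\frac{7+2\sqrt3}{24\sqrt3}\,n\delta\approx0.25\,n\delta$. This is about half the variance $\theta/\lambda\approx0.5\,n\delta$ of the Poisson estimate in the range $R$.

## VI. Conclusions and Future Work

For linear payoffs and a uniform prior, multiplicity under Poisson observations reflects a limit on all shared discrete sensors that must serve a range of payoffs. Ties force multiplicity, and avoiding ties requires noise. The best balance gives a selection error of order $\sqrt\delta$, which Poisson counting already achieves. At high resolution in a large population, redesigning a common sensor gains about $10\%$, whereas dividing the agents among $r$ staggered sensors gains a factor of at least about $\sqrt r$.

Our sharp constants use the uniform prior and the linearity of (1). They remain to be found for the Gamma priors of [5] and for nonlinear benefits. It is also open how much of the gain from staggering survives when the differences between sensors are random, as they would be between cells.

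## Appendix: Proof of Lemma 1

To prove (7), fix $\zeta>0$. Put $y=(\zeta-(1-\mu)w)_+$ and $D(\theta)=\operatorname{dist}(\theta,I)$. Completing the square gives, pointwise,

$$\big[(1-\mu)w+D\big]q+\mu bq^2\;\ge\;\zeta q-(y-D)_+\,q+\mu bq^2\;\ge\;\zeta q-\frac{(y-D)_+^2}{4\mu b}.$$

We have $\int(y-D)_+^2=wy^2+\frac23y^3$. This vanishes if $y=0$. If $y>0$, then $w=(\zeta-y)/(1-\mu)$, and

$$wy^2+\tfrac23y^3=\frac{y^2\big(3\zeta-(1+2\mu)y\big)}{3(1-\mu)}\le\frac{4\zeta^3}{3(1-\mu)(1+2\mu)^2},$$

the maximum being at $y=2\zeta/(1+2\mu)$. The left side of (7) is therefore at least

$$\zeta a-\frac{\zeta^3}{3\Lambda b},\qquad\Lambda=\mu(1-\mu)(1+2\mu)^2=\frac{3(3+2\sqrt3)}{16}.$$

Taking $\zeta=\sqrt{\Lambda ab}$ gives $\frac23\sqrt{\Lambda b}\,a^{3/2}=c\sqrt b\,a^{3/2}$.

To prove (8), let $Q=\int q^2$ and $E=\int|\theta-x|q$. Both are positive, and we may assume both are finite. By the Cauchy–Schwarz inequality, for $\zeta>0$,

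$$\zeta a-E\le\int(\zeta-|\theta-x|)_+\,q\le\sqrt{\tfrac23\zeta^3Q}.$$

Taking $\zeta=3E/a$ and squaring gives $4E^2\le18E^3Q/a^3$, which is (8). ∎
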